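# INSTANCE-WISE PRIVACY-UTILITY TRADEOFF WITH AN ANCHORED PROJECTED ALTERNATING DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projected alternating direction method (PADM) handles joint private-public optimization in one pass with exactly feasible iterates. However, its privacy-utility tradeoff requires a contractive operator and no sampling error. Like the minimax rates of private convex optimization, it also charges every direction at the worst curvature. We propose an anchored PADM whose error is governed by the problem at hand: up to logarithmic factors, it is at most the distance by which a small random linear tilt moves the solution. This holds for all convex Lipschitz losses, with Gaussian or Laplace noise, and needs neither smoothness nor contraction. Under strong convexity, the method also attains the minimax rate without logarithmic loss, and it can beat that rate by a polynomial factor. Finally, we prove a Rényi-privacy lower bound around every strongly convex objective. It matches the upper bound up to logarithmic factors when the objective is symmetric about its solution or separable.

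## 1 INTRODUCTION

Privacy amplification by iteration (Feldman et al., 2018) hides a record behind the optimization steps that follow it. Cyffers et al. (2023) and Chan et al. (2024) carried this idea to the joint model

$$\min_{x\in\mathbb R^p,\ y\in\mathbb R^l}\{F(x)+g(y)\}\quad s.t.\ Ax+By=c\in\mathbb R^m. \tag{1}$$

Here $g$ is public, and $F(x)=\mathbb E_{d\sim P}f(x,d)$ is accessed through $n$ independent private records.

The PADM paper (Anonymous) removes the feasibility gap of these methods. Its main result, Theorem 3.7, assumes a $\tau$-contractive population operator and sample operators of sensitivity $C$. Under $(\alpha,\epsilon)$-Rényi differential privacy (RDP), it states the mean squared error

$$\tilde{\mathcal O}\left(\frac{1}{1-\tau^2-\tau C\sqrt{m\alpha}}\Big(\frac1n+\frac{m\alpha C^2+\sqrt{m\alpha}\,C}{n\epsilon}\Big)\right). \tag{2}$$

This bound has three restrictions. Its hypothesis $\mu=0$ makes each sample operator agree with the population operator almost surely. Its proof sets $\sigma^2=4\alpha C^2\ln n/(n\epsilon)$ in a result that needs $\sigma^2\ge2\alpha(\alpha-1)C^2$, so it covers only $\epsilon\le 2\ln n/((\alpha-1)n)$. Its target comes from a penalized version of (1).

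The stronger benchmark comes from private stochastic convex optimization. For $L$-Lipschitz losses and a $\gamma$-strongly convex objective, the results of Feldman et al. (2020) give the mean squared error

$$\mathcal O\Big(\frac{L^2}{\gamma^2n}+\frac{p\,s^2}{\gamma^2}\Big),\qquad s=\frac Ln\sqrt{\frac{\alpha}{2\epsilon}}. \tag{3}$$

This rate is minimax optimal. **A further gain must therefore depend on the instance, whose geometry may itself be private.**

We obtain such a gain with an anchored PADM. Let $M(\theta)$ be the $x$-solution of (1) after $\langle\theta,x\rangle$ is subtracted from the objective, let $x_*=M(0)$, and let $Z$ be standardized noise. Our contributions are the following.

**1.** The method solves (1) itself, in one pass and with exactly feasible iterates. It gives every record RDP with Gaussian noise, or pure differential privacy with Laplace noise, at any budget (Theorems 3.1 and 3.2).

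**2.** Under strong convexity, it attains (3). The same algorithm also replaces $ps^2/\gamma^2$ by $\sup_{t\le s}\mathbb E\|M(tZ)-x_*\|^2$, up to logarithmic factors in front and in $s$ (Theorem 3.3). In one example, the bound improves from $n^{-0.1}$ to $n^{-1}$.

**3.** Without any contraction, both terms of (3) are replaced by a single modulus of $M$, which the algorithm need not know (Theorem 3.4).

**4.** A centered version of this modulus is a lower bound for all RDP algorithms on small tilts of any given strongly convex instance (Theorem 3.5).

For a direct comparison with (2), Proposition 3.2 also improves its privacy term from order $1/n$ to $1/n^2$ for the original PADM operator.

## 2 PRELIMINARIES AND RELATED WORKS

Vector norms are Euclidean, and $\operatorname{rms}(X):=(\mathbb E\|X\|^2)^{1/2}$.

### 2.1 DIFFERENTIAL PRIVACY

Data sets are neighbors when one is obtained from the other by replacing a record.

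**Definition 1** (Dwork et al., 2006; Mironov, 2017). A mechanism $\mathcal A$ is $(\alpha,\epsilon)$-RDP if the Rényi divergence obeys $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\epsilon$ for all neighbors. The case $\alpha=\infty$ is pure $\epsilon$-DP.

Throughout, $Z$ has independent centered coordinates of variance one, either all Gaussian or all Laplace. Adding $\varsigma\Delta Z$ to an $\mathbb R^p$-valued statistic of $\ell_2$-sensitivity $\Delta$ gives $(\alpha,\alpha/(2\varsigma^2))$-RDP for every $\alpha$ in the Gaussian case. It gives $(\sqrt{2p}/\varsigma)$-DP in the Laplace case. We therefore set

$$s:=\frac{\varsigma L}{n},\qquad \varsigma:=\sqrt{\frac{\alpha}{2\epsilon}}\ \text{ (Gaussian)},\qquad \varsigma:=\frac{\sqrt{2p}}{\epsilon}\ \text{ (Laplace)}. \tag{4}$$

### 2.2 PRIVACY AMPLIFICATION AND PRIVACY-UTILITY TRADEOFFS

The closest algorithm is the iterative localization of Feldman et al. (2020). It solves increasingly regularized problems on disjoint batches and perturbs each answer. Our outer loop is theirs; what we add is its instance-wise analysis and a feasible inner loop for (1). Asi et al. (2021) use localization to adapt to polynomial growth, including under pure DP. Their bounds involve the ambient dimension and the growth in the worst direction.

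Better dimension dependence is known under specific structure, such as a constraint set of small Gaussian width (Talwar et al., 2014) or gradients concentrated near a subspace (Li et al., 2022). Instance-wise results include the inverse sensitivity mechanism (Asi & Duchi, 2020) and the non-private local minimax theory of Zhu et al. (2016). The deterministic part of our modulus follows the latter.

The random part is the error of objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), which releases the minimizer of a randomly tilted objective. Its privacy analyses, including the recent one of Watkins & Arora (2026), require smooth losses. For nonsmooth losses the tilted minimizer can reveal a record exactly, as Areces et al. (2026) point out. We know of no published private algorithm that matches its error, instance by instance, for general convex Lipschitz losses.

## 3 METHODOLOGY

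Define

$$h(x):=\inf\{g(y):By=c-Ax\},\qquad \Phi:=F+h,\qquad M(\theta):=\operatorname*{argmin}_x\{\Phi(x)-\langle\theta,x\rangle\}.$$

Solving (1) amounts to minimizing $\Phi$. Fix $x_*\in M(0)$. The following condition is assumed everywhere except in Proposition 3.2.

**Condition 1.** *Each $f(\cdot,d)$ is convex and $L$-Lipschitz on $\mathbb R^p$, and $F$ is finite. The matrix $A$ has full row rank. The function $h$ is proper, closed and convex, its domain $\mathcal X$ is closed, and its defining infimum is attained on $\mathcal X$. Every $M(\theta)$ is nonempty.*

The last requirement holds if $\mathcal X$ is bounded or $\Phi$ is strongly convex. If $\Phi$ is $\gamma$-strongly convex, then $M$ is single-valued and $1/\gamma$-Lipschitz.

### 3.1 ANCHORED PROJECTED ALTERNATING DIRECTION METHOD

Let $V:=A^\top(AA^\top)^{-1}$. The public step minimizes over $y$ and then projects:

$$y\in\operatorname*{argmin}_{y'}\Big\{g(y')+\frac\beta2\|V(Az+By'-c)\|^2\Big\},\qquad \mathcal Q_\beta(z):=z-V(Az+By-c). \tag{5}$$

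For fixed $y$, the second formula is the point nearest to $z$ that satisfies the constraint. Hence $\mathcal Q_\beta=\operatorname{prox}_{h/\beta}$, and the pair $(\mathcal Q_\beta(z),y)$ is exactly feasible.

A *stage* takes an anchor $a$, a parameter $\Lambda>0$ and records $d_1,\dots,d_N$, where $N\ge0$. It starts at $x_0=\mathcal Q_\Lambda(a)$ and computes

$$\hat x_k=\operatorname*{argmin}_x\Big\{f(x,d_k)+\frac{\Lambda k}2\|x-x_{k-1}\|^2\Big\},\qquad x_k=\mathcal Q_{\Lambda(k+1)}\Big(\frac{a+k\hat x_k}{k+1}\Big). \tag{6}$$

This is an incremental proximal method (Bertsekas, 2011) with the anchoring of Halpern (1967).

### 3.2 FIXED POINTS AND NON-EXPANSIVE OPERATORS

The later steps of a stage shrink the influence of each record to one common level, as in the stability analysis of Hardt et al. (2016). Random stopping is therefore unnecessary.

**Theorem 3.1.** *Replacing one record moves $x_N$ by at most $2L/(\Lambda(N+1))$. If the records are i.i.d. from $P$ and $x^\circ:=\operatorname{prox}_{\Phi/\Lambda}(a)$, then for every $\vartheta\in(0,1)$,*

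$$\mathbb E\|x_N-x^\circ\|^2\le\frac{L^2}{\Lambda^2(N+1)},\qquad \Pr\left[\|x_N-x^\circ\|^2>\frac{L^2(10+4\ln(1/\vartheta))}{\Lambda^2(N+1)}\right]\le\vartheta.$$

Appendix A.1 gives the proof. The next observation drives the utility analysis. **Noise added to an anchor acts on the following stage as a linear tilt. Its cost is the distance by which that tilt moves the solution, which can be far smaller than the noise itself.**

**Proposition 3.1.** *Let $u^+=\operatorname{prox}_{\Phi/\Lambda}(u+\xi/\Lambda)$ and $z\in M(\xi)$. Then:*

*(a) $u^+\in M(\xi+\theta)$ for some $\theta$ with $\|\theta\|\le\Lambda\|u-z\|$;*

*(b) $\|u^+-x_*\|^2\le\|u-x_*\|^2+\|z-x_*\|^2$;*

*(c) if $\Phi$ is $\gamma$-strongly convex, then $\|u^+-z\|\le\frac{\Lambda}{\Lambda+\gamma}\|u-z\|$.*

See Appendix A.2.

### 3.3 PRIVATE ANCHORED PROJECTED ALTERNATING DIRECTION METHOD

---

**Algorithm 1:** Private anchored PADM

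**Input:** A public point $\bar x$ and radius $R\ge\|\bar x-x_*\|$. Parameters $\Lambda_j,w_j>0$ for consecutive indices $j$, with $\sum_jw_j\le1$.

1. Take $\bar x$ as the first anchor.
2. For each $j$ in order:
   - Run (6) with anchor $a_{j-1}$, parameter $\Lambda_j$ and $\lfloor w_jn\rfloor$ unused records. Call the result $u_j$.
   - Release $a_j=u_j+\sigma_jZ_j$, where $\sigma_j=2s/(\Lambda_jw_j)$ and $Z_j$ is a fresh copy of $Z$.
3. Project the last anchor onto $\{x\in\mathcal X:\|x-\bar x\|\le R\}$ to obtain $\tilde x$. Let $\tilde y$ attain $h(\tilde x)$.

**Output:** The exactly feasible pair $(\tilde x,\tilde y)$.

---

**Theorem 3.2.** *With the calibration (4), the anchors and the output are jointly $(\alpha,\epsilon)$-RDP for Gaussian noise and $\epsilon$-DP for Laplace noise.*

See Appendix A.3. As usual for amplification by iteration, the iterates inside a stage must stay hidden.

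### 3.4 PRIVACY-UTILITY TRADEOFF

**Definition 2** (Tilt Modulus). For $\nu,t\ge0$, let

$$r(\xi,\nu):=\sup\{\|x-x_*\|:x\in M(\xi+\theta),\ \|\theta\|\le\nu\},\qquad \Omega(\nu,t):=\sup_{0\le t'\le t}\operatorname{rms}\big(r(t'Z,\nu)\big).$$

The arbitrary tilt of norm $\nu$ accounts for sampling, and the random tilt accounts for privacy.

We first treat strong convexity. When $A$ is invertible, it follows from each condition that the PADM paper gives for contraction in its Proposition 3.1.

**Theorem 3.3** (Tradeoff under Strong Convexity). *Let $\Phi$ be $\gamma$-strongly convex. Take $\bar x\in\operatorname{argmin}h$, $R=L/\gamma$, $J=\lceil\log_2(n+p\varsigma^2)\rceil$, and*

$$\Lambda_j=2^{\max(j,0)}\gamma,\qquad w_j=\tfrac19\max\{2^{-|j|/2},1/J\},\qquad -J\le j\le J.$$

*Then Algorithm 1 satisfies*

$$\operatorname{rms}(\tilde x-x_*)\le\frac{31L}{\gamma\sqrt n}+\min\left\{\frac{105\,s\sqrt p}{\gamma},\ \sqrt{J+9}\;\Omega(0,36Js)\right\}. \tag{7}$$

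Appendix A.4 gives the proof. The first entry of the minimum recovers (3), and the second is the improvement. The next theorem removes $\gamma$ altogether.

**Theorem 3.4** (Tradeoff without Contraction). *Let $R>0$ be any valid radius and $J\ge1$ any integer. Take $w_j=1/J$ and $\Lambda_j=2^j\cdot5JL/(R\sqrt n)$ for $1\le j\le J$. Then Algorithm 1 satisfies*

$$\operatorname{rms}(\tilde x-x_*)\le6\sqrt J\;\Omega\Big(\frac{20JL}{\sqrt n},\,4Js\Big)+2^{-J}R\Big(3+\varsigma\sqrt{p/n}\Big). \tag{8}$$

See Appendix A.5. A logarithmic $J$ makes the last term smaller than $R$ times any prescribed inverse polynomial.

For the converse, fix an instance and consider its tilts. Attach to each record $d$ an independent vector $w\sim Q$ with $\|w\|\le L$, and use the $2L$-Lipschitz loss $f(x,d)-\langle w,x\rangle$. The solution becomes $M(\theta_Q)$, where $\theta_Q:=\mathbb E_Qw$. Define the centered modulus by

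$$\Omega_c(\nu,t)^2:=\sup_{0\le t'\le t}\mathbb E\sup_{\|\theta\|\le\nu}\|M(t'Z+\theta)-\mathbb EM(t'Z)\|^2.$$

**Theorem 3.5** (Lower Bound at Every Instance). *Let $\Phi$ be $\gamma$-strongly convex, $Z$ Gaussian, $\varsigma\ge1$, $s\sqrt p\le L$ and $T\ge3$. Put $\nu=L/(4\sqrt n)$ and $t=s/(6\sqrt{\ln T})$. There is a prior on $Q$ such that the output $X$ of every $(2,\varsigma^{-2})$-RDP algorithm on $n$ records satisfies*

$$\mathbb E\|X-M(\theta_Q)\|^2\ge\frac{\Omega_c(\nu,t)^2}{32\ln T}-\frac{L^2}{\gamma^2T}. \tag{9}$$

*Under this prior, $\theta_Q=t'Z+\theta_1+\theta_2$ with $t'\le t$, $\|\theta_1\|\le\nu$ and $\mathbb E\|\theta_2\|^2\le L^2/T$.*

*Moreover, $\Omega=\Omega_c$ if $\Phi(x_*+v)=\Phi(x_*-v)$ for all $v$, and $\Omega\le2\Omega_c$ if $\Phi$ is separable in some orthonormal basis.*

Appendix A.6 gives the proof. The competing algorithm may know $\Phi$ and the prior, and may make any number of passes. Its privacy requirement is implied by the Gaussian guarantee of Algorithm 1. The condition $s\sqrt p\le L$ covers the range in which (3) is nontrivial.

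**For symmetric or separable objectives, (8) and (9) thus match up to logarithmic factors in the error and in the sample size, and an inverse-polynomial additive term.**

Finally, we return to the original PADM operators $\mathcal T_d:\mathbb R^m\to\mathbb R^m$, which are non-expansive by Theorem 3.2 of the PADM paper.

**Proposition 3.2.** *Let $\mathcal T_d$ be non-expansive maps with $\|\mathcal T_d(u)-\mathcal T_{d'}(u)\|\le C$ for all $u,d,d'$. Suppose that $\mathbb E\mathcal T_d$ is $\tau$-contractive with fixed point $u_*$, and that $\mathbb E\|\mathcal T_d(u_*)-u_*\|^2\le\mu^2$. For $n\ge2$ and either noise, there are schedules for which the last iterate of*

$$u_k=(1-\eta_k)u_{k-1}+\eta_k\mathcal T_{d_k}(u_{k-1})+\sigma_kZ_k$$

*is $(\alpha,\epsilon)$-RDP and satisfies*

$$\mathbb E\|u_n-u_*\|^2\le e^{-(1-\tau)\lfloor n/2\rfloor/4}\|u_0-u_*\|^2+\frac1{(1-\tau)^2}\Big(\frac{80\mu^2}n+\frac{128\,m\alpha C^2}{n^2\epsilon}\Big).$$

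The case $\mu=0$ contains the setting of (2). This proposition only combines known tools, which are credited with the proof in Appendix A.7.

## 4 EXAMPLES

We evaluate the modulus analytically in three cases. The third is the elastic-net model of the PADM paper, with a Lipschitz loss.

**Proposition 4.1.** *Let $\Phi$ be $\gamma$-strongly convex and $Z$ Gaussian.*

*(a) Suppose $M(\theta)=x_*+H^{-1}\theta$ for $\|\theta\|\le b$, as for a locally quadratic objective with Hessian $H$. If $3t\sqrt p\le b$, then $\Omega(0,t)^2\le t^2(\operatorname{tr}H^{-2}+\gamma^{-2})$.*

*(b) Suppose $\partial\Phi(x_*)\supseteq\{\theta\in E^\perp:\|\theta\|\le b\}$ for a $k$-dimensional subspace $E$. If $3t\sqrt p\le b$, then $\Omega(0,t)^2\le t^2(k+1)/\gamma^2$.*

*(c) Suppose the constraint is $x=y$ and $g(y)=\kappa_1\|y\|_1+\frac\gamma2\|y\|^2$ with $\kappa_1>0$. If $t\sqrt{2\ln p}\le\kappa_1/2$, then $\Omega(0,t)^2\le t^2(1+4L^2/\kappa_1^2)/\gamma^2$.*

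See Appendix A.8. The algorithm is given neither $H$ nor $E$.

For a concrete case, let the records be affine subspaces, with $f(x,d)=L\operatorname{dist}(x,d)$, $x=y$ and $g=\frac\gamma2\|\cdot\|^2$. Let $P$ be concentrated on an unknown line within distance $L/(2\gamma)$ of the origin. Then (b) holds with $k=1$ and $b=L/2$.

Fix $L,\gamma,\varsigma$ and let $p=\lfloor n^{1.9}\rfloor$. **The bound (7) gives mean squared error $\mathcal O(1/n)$, whereas (3) gives $\mathcal O(n^{-0.1})$.** Growth-adaptive bounds do not improve on (3) here, because growth along the line is only quadratic.

## 5 CONCLUSIONS AND FUTURE WORKS

Anchored PADM keeps the single pass, exact feasibility and two noise types of PADM. It removes the contraction and zero-variance hypotheses, and it replaces the worst-case tradeoff by a modulus of the instance.

Some gaps remain. For general asymmetric objectives, the upper bound includes the bias $\|\mathbb EM(tZ)-x_*\|$, which the lower bound need not capture. We do not claim that the logarithms are sharp, or that the Laplace version is instance-optimal under pure DP. The original PADM also gives each user a local privacy guarantee, which Algorithm 1 does not provide inside a stage.

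# A APPENDIX

We repeatedly use the fact that $\operatorname{prox}_{\eta\psi}$ is $(1+\eta\lambda)^{-1}$-Lipschitz when $\psi$ is proper, closed and $\lambda$-strongly convex, with $\lambda\ge0$.

### A.1 PROOF OF THEOREM 3.1

Put $h_a=h+\frac\Lambda2\|\cdot-a\|^2$ and $\eta_k=1/(\Lambda k)$. Completing the square in (6) gives

$$x_0=\operatorname{argmin}h_a,\qquad \hat x_k=\operatorname{prox}_{\eta_kf(\cdot,d_k)}(x_{k-1}),\qquad x_k=\operatorname{prox}_{\eta_kh_a}(\hat x_k).$$

The private map is non-expansive and moves its argument by at most $\eta_kL$. The public map is $\frac k{k+1}$-Lipschitz. Replacing $d_i$ therefore moves $x_N$ by at most

$$2\eta_iL\prod_{k=i}^N\frac k{k+1}=\frac{2L}{\Lambda(N+1)}.$$

The point $x^\circ$ minimizes $F+h_a$, so some $\bar G\in\partial F(x^\circ)$ has $-\bar G\in\partial h_a(x^\circ)$. Subdifferentiation commutes with expectation for finite convex functions (Bertsekas, 1973). Hence $\bar G=\mathbb EG(d)$ for a measurable selection $G(d)\in\partial f(x^\circ,d)$, and $\|G(d)\|\le L$.

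Write $G_k=G(d_k)$ and $Y_k=\Lambda(k+1)\|x_k-x^\circ\|$. Strong convexity of $h_a$ gives $Y_0\le\|\bar G\|\le L$. For $k\ge1$, let

$$v=\frac{x_{k-1}-x^\circ}{\eta_k},\qquad q=\frac{x_{k-1}-\hat x_k}{\eta_k}\in\partial f(\hat x_k,d_k).$$

Then $\|v\|=Y_{k-1}$, and monotonicity of $\partial f(\cdot,d_k)$ gives $\langle q-G_k,v-q\rangle\ge0$. Since $x^\circ=\operatorname{prox}_{\eta_kh_a}(x^\circ-\eta_k\bar G)$, we have $Y_k\le\|v-q+\bar G\|$. Consequently,

$$\begin{aligned}Y_k^2&\le Y_{k-1}^2-2\langle v,G_k-\bar G\rangle-2\langle q,q-G_k\rangle+\|q-\bar G\|^2\\&=Y_{k-1}^2-2\langle v,G_k-\bar G\rangle-\|q\|^2+2\langle q,G_k-\bar G\rangle+\|\bar G\|^2\\&\le Y_{k-1}^2-2\langle v,G_k-\bar G\rangle+\|G_k-\bar G\|^2+\|\bar G\|^2.\end{aligned} \tag{10}$$

The inner product is centered given the past. The last two terms have total mean $\mathbb E\|G_k\|^2\le L^2$. Thus $\mathbb EY_N^2\le(N+1)L^2$, which is the mean-square bound.

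For the tail, those two terms are at most $5L^2$ in total. Given the past, the term $2\langle v,G_k-\bar G\rangle$ lies in an interval of length $4LY_{k-1}$. Set $\lambda_k=1/(2L^2(N+1+k))$, so that $\lambda_k+2L^2\lambda_k^2\le\lambda_{k-1}$. Hoeffding's lemma and (10) give

$$\mathbb Ee^{\lambda_kY_k^2}\le e^{5L^2\lambda_k}\,\mathbb Ee^{\lambda_{k-1}Y_{k-1}^2}.$$

Hence $\mathbb Ee^{\lambda_NY_N^2}\le e^{5L^2(N+1)\lambda_0}=e^{5/2}$. As $\lambda_N\ge1/(4L^2(N+1))$, Markov's inequality gives the claim. ∎

### A.2 PROOF OF PROPOSITION 3.1

Let $\delta=u-u^+$. Optimality gives $\xi+\Lambda\delta\in\partial\Phi(u^+)$, that is, $u^+\in M(\xi+\Lambda\delta)$. Since $\xi\in\partial\Phi(z)$, monotonicity gives $\langle\delta,u^+-z\rangle\ge0$. Thus $\|\delta\|\le\|u-z\|$, which proves (a).

Part (b) follows from

$$\begin{aligned}\|u-x_*\|^2&=\|u^+-x_*\|^2+2\langle\delta,u^+-z\rangle+2\langle\delta,z-x_*\rangle+\|\delta\|^2\\&\ge\|u^+-x_*\|^2-\|z-x_*\|^2.\end{aligned}$$

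Part (c) holds because $z=\operatorname{prox}_{\Phi/\Lambda}(z+\xi/\Lambda)$. ∎

### A.3 PROOF OF THEOREM 3.2

A replaced record enters at most one stage, say $j$. The earlier anchors have the same law under both data sets. Given them, Theorem 3.1 bounds the sensitivity of $u_j$ by $\Delta_j=2L/(\Lambda_jw_jn)$, because $\lfloor w_jn\rfloor+1\ge w_jn$.

Since $\sigma_j=\varsigma\Delta_j$, the anchors up to $a_j$ have the guarantee stated in Section 2.1. Everything afterwards is the same randomized function of these anchors under both data sets. ∎

### A.4 PROOF OF THEOREM 3.3

We first fix notation shared with Appendix A.5. Before the first stage, set $u=a=\bar x$ and $\sigma=0$. Define

$$\xi_j=\Lambda_j\sigma_{j-1}Z_{j-1},\qquad z_j\in M(\xi_j),\qquad u_j^\circ=\operatorname{prox}_{\Phi/\Lambda_j}(a_{j-1}).$$

As $a_{j-1}=u_{j-1}+\xi_j/\Lambda_j$, Proposition 3.1 applies to each $u_j^\circ$.

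**Lemma 1.** *If nonnegative numbers satisfy $D_0\le D+D'$ and $D_j\le(D_{j-1}^2+c_j^2)^{1/2}+\delta_j$ for $1\le j\le J$, then*

$$D_J\le\Big(D^2+\sum_jc_j^2\Big)^{1/2}+D'+\sum_j\delta_j.$$

*Proof.* Use induction and $\sqrt{(a+b)^2+c^2}\le\sqrt{a^2+c^2}+b$. ∎

*Proof of Theorem 3.3.* We have $\sum_{j\in\mathbb Z}2^{-|j|/2}<5.83$ and $(2J+1)/J\le3$, so $\sum_jw_j\le1$. The closed function $h=\Phi-F$ is coercive, so $\bar x$ exists. Moreover, $\partial F(\bar x)\subseteq\partial\Phi(\bar x)$, which gives $\|\bar x-x_*\|\le L/\gamma$. The final projection does not increase the distance to $x_*$, so it suffices to bound $\operatorname{rms}(a_J-x_*)$.

Apply Theorem 3.1 conditionally on the anchor. This gives $\operatorname{rms}(u_j-u_j^\circ)\le\delta_j:=L/(\Lambda_j\sqrt{w_jn})$. Since $1/w_j\le9\cdot2^{|j|/2}$,

$$\sum_j2^{\min(j,0)}\delta_j\le\frac{3L}{\gamma\sqrt n}\sum_j2^{-3|j|/4}\le\frac{12L}{\gamma\sqrt n},\qquad \sum_j2^{\min(j,0)}\sigma_j\le\frac{105s}\gamma. \tag{11}$$

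*First entry of the minimum.* The map $\operatorname{prox}_{\Phi/\Lambda_j}$ fixes $x_*$. It is $\frac12$-Lipschitz for $j\le0$ and non-expansive for $j>0$. Minkowski's inequality yields

$$\operatorname{rms}(a_J-x_*)\le2^{-J-1}R+\sum_j2^{\min(j,0)}(\delta_j+\sigma_j\sqrt p).$$

Now use (11) and $2^J\ge n$.

*Second entry.* Each $\xi_j$ has scale at most $4s\cdot9J=36Js$. Thus $\operatorname{rms}(z_j-x_*)\le\omega:=\Omega(0,36Js)$. Put $D_j=\operatorname{rms}(u_j-x_*)$. Parts (c) and (b) of Proposition 3.1 give, respectively,

$$D_j\le\tfrac12D_{j-1}+\tfrac32\omega+\delta_j\quad(j\le0),\qquad D_j\le(D_{j-1}^2+\omega^2)^{1/2}+\delta_j\quad(j>0).$$

The first recursion implies $D_0\le3\omega+2^{-J-1}R+\sum_{j\le0}2^j\delta_j$. Lemma 1 and (11) then give

$$D_J\le\sqrt{J+9}\,\omega+\frac{13L}{\gamma\sqrt n}.$$

Because $2^J\ge p\varsigma^2$, the last noise vector adds at most

$$\sigma_J\sqrt p\le\frac{18\cdot2^{-J/2}s\sqrt p}\gamma\le\frac{18L}{\gamma n}.$$

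This proves (7). ∎

### A.5 PROOF OF THEOREM 3.4

Put $\nu_0=5JL/\sqrt n$, so that $\nu_0/\Lambda_j=2^{-j}R$. Apply the tail bound of Theorem 3.1 with $\vartheta=8^{-J}$ and $N+1\ge n/J$. Since $J(10+4J\ln8)\le25J^2$, the event

$$\mathcal E=\{\|u_j-u_j^\circ\|\le2^{-j}R\ \text{ for all }j\}$$

fails with probability at most $J8^{-J}\le4^{-J}$.

Define $\rho^2=\sum_{j=1}^Jr(\xi_j,4\nu_0)^2$. We have $\xi_1=0$ and $\xi_j=4JsZ_{j-1}$ for $j\ge2$. Therefore

$$\operatorname{rms}(\rho)\le\sqrt J\,\Omega(4\nu_0,4Js). \tag{12}$$

We now argue pathwise on $\mathcal E$. Let $i$ be the largest $j\in\{1,\dots,J\}$ with $\rho\le2^{-j}R$, and let $i=0$ if there is none. We claim that

$$\|u_j-x_*\|\le\rho+2^{-j}R\qquad(0\le j\le i). \tag{13}$$

This holds for $j=0$. If it holds for $j-1$ and $j\le i$, then $\|z_j-x_*\|\le\rho$ gives

$$\Lambda_j\|u_{j-1}-z_j\|\le\Lambda_j(2\rho+2^{1-j}R)\le4\nu_0.$$

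By Proposition 3.1(a), $\|u_j^\circ-x_*\|\le r(\xi_j,4\nu_0)\le\rho$. This proves (13) for $j$.

If $i<J$, then $2^{-i}R<2\rho$, and so $\|u_i-x_*\|\le3\rho$. Apply Proposition 3.1(b) and Lemma 1 to the remaining stages:

$$\|u_J-x_*\|\le\Big(9\rho^2+\sum_{j>i}\|z_j-x_*\|^2\Big)^{1/2}+\sum_{j>i}2^{-j}R\le(\sqrt{10}+2)\rho.$$

Together with (13) for the case $i=J$, this shows that $\|u_J-x_*\|\le6\rho+2^{-J}R$ on $\mathcal E$.

Outside $\mathcal E$, the final projection ensures $\|\tilde x-x_*\|\le2R$. Hence

$$\operatorname{rms}(\tilde x-x_*)\le6\operatorname{rms}(\rho)+2^{-J}R+\sigma_J\sqrt p+2R\cdot2^{-J}.$$

Substituting (12) and $\sigma_J=2^{-J}R\cdot2\varsigma/(5\sqrt n)$ gives (8). ∎

### A.6 PROOF OF THEOREM 3.5

The proof uses fingerprinting (Bun et al., 2014; Cai et al., 2023). We fit the covariance of the records to a smoothed Jacobian of $M$, and then average over the smoothing scale.

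Put $\sigma=L/(4\sqrt{\ln T})$ and $\kappa=2/\varsigma^2$. The hypotheses give $pt^2\le\sigma^2$ and $t\le\sigma/(n\sqrt\kappa)$. Outputs on neighboring data sets have $\chi^2$-divergence at most $e^{1/\varsigma^2}-1\le\kappa$. Let $\Pi$ be the projection onto the ball of radius $L$, and let $M_v(\theta)=\mathbb EM(\theta+\sqrt vZ)$.

**Lemma 2.** *Fix $\theta_0$ and $0<v\le t^2$, and let $K=\nabla M_v(\theta_0)$. With independent standard Gaussian vectors $Z,N_1,\dots,N_n$, set*

$$\theta=\theta_0+\sqrt vZ,\qquad W_i=\theta+\sigma K^\top N_i/\|K\|_F,$$

*where $W_i=\theta$ if $K=0$. The output $X$ on the records $(d_i,\Pi W_i)$ satisfies $\mathbb E\|X-M(\theta)\|^2\ge v\|K\|_F^2/4$.*

*Proof.* Write $Y=X-M(\theta)$. We may assume $K\ne0$ and $\operatorname{rms}(Y)<\infty$. Consider

$$U=\frac{KZ}{\sqrt v}-\frac{\|K\|_F}\sigma\sum_{i=1}^nN_i.$$

For each $i$, $\mathbb E[(W_i-\theta_0)U^\top]=K^\top-K^\top=0$. By joint Gaussianity, $U$ is independent of $(W_1,\dots,W_n)$, and hence of $X$. Gaussian integration by parts gives $K=\mathbb E[M(\theta)Z^\top]/\sqrt v$. Therefore

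$$\mathbb E\langle Y,U\rangle=-\mathbb E\langle M(\theta),U\rangle=-\|K\|_F^2. \tag{14}$$

Let $Y'$ be the error when $N_i$ is replaced by an independent copy. It has the law of $Y$ and is independent of $N_i$. Thus $\langle Y',N_i\rangle$ has mean zero and second moment $\operatorname{rms}(Y)^2$.

Condition on all Gaussian vectors and all the $d$'s. The two inputs are then neighbors, so their output laws $\mathsf P,\mathsf P'$ satisfy

$$|\mathbb E_{\mathsf P}\phi-\mathbb E_{\mathsf P'}\phi|\le(\kappa\,\mathbb E_{\mathsf P'}\phi^2)^{1/2}$$

by Cauchy–Schwarz. Take $\phi(X)=\langle X-M(\theta),N_i\rangle$ and average, using Jensen's inequality. This gives $|\mathbb E\langle Y,N_i\rangle|\le\sqrt\kappa\operatorname{rms}(Y)$. By (14),

$$\|K\|_F^2\le\operatorname{rms}(Y)\|K\|_F\Big(\frac1{\sqrt v}+\frac{n\sqrt\kappa}\sigma\Big)\le\frac{2\operatorname{rms}(Y)\|K\|_F}{\sqrt v}.\qquad∎$$

**Lemma 3.** *A centered Gaussian vector $G$ with $\mathbb E\|G\|^2\le\sigma^2$ satisfies*

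$$\Pr[\|G\|>L/2]\le\sqrt2/T,\qquad \mathbb E(\|G\|^2-L^2/4)_+\le L^2/(8T).$$

*Proof.* Diagonalizing the covariance and using convexity gives $\mathbb Ee^{\|G\|^2/(4\sigma^2)}\le\sqrt2$. Also $L^2/(16\sigma^2)=\ln T$. Markov's inequality gives the first bound. The inequality $x_+\le4\sigma^2e^{x/(4\sigma^2)-1}$ bounds the second quantity by $4\sqrt2\sigma^2/(eT)\le L^2/(8T)$. ∎

*Proof of Theorem 3.5.* By continuity, some $t'\le t$ attains $\Omega_c(\nu,t)$. Define

$$S_1=\mathbb E\|M(t'Z)-\mathbb EM(t'Z)\|^2,\qquad S_2=\mathbb E\sup_{\|\theta\|\le\nu}\|M(t'Z+\theta)-M(t'Z)\|^2.$$

Then $\Omega_c(\nu,t)^2\le2S_1+2S_2\le4\max(S_1,S_2)$.

*Case 1: $S_1>S_2$.* Here $t'>0$. For a Brownian motion $\mathsf B$, apply Itô's isometry to the martingale $M_{t'^2-u}(\mathsf B_u)$. This gives

$$S_1=\int_0^{t'^2}\mathbb E\big\|\nabla M_v\big(\sqrt{t'^2-v}\,Z\big)\big\|_F^2\,dv. \tag{15}$$

The integrand is at most $p/\gamma^2$, since $M$ is $1/\gamma$-Lipschitz.

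Draw $v$ with density $1/(v\ln T)$ on $[t'^2/T,t'^2]$, and draw $\theta_0\sim\mathcal N(0,(t'^2-v)I)$. Then use the construction of Lemma 2, and let $Q$ be the law of $\Pi W_1$ given $(v,\theta_0,\theta)$. Marginally, $\theta\sim\mathcal N(0,t'^2I)$. Lemma 2 and (15) give

$$\mathbb E\|X-M(\theta)\|^2\ge\frac1{4\ln T}\Big(S_1-\frac{\sigma^2}{\gamma^2T}\Big).$$

It remains to account for $\Pi$. We have

$$\|\Pi W_1-W_1\|\le(\|\theta\|-L/2)_++(\|W_1-\theta\|-L/2)_+.$$

Apply Lemma 3 to $\theta$ and, conditionally on $(v,\theta_0)$, to $W_1-\theta$. Together with Jensen's inequality, this gives $\mathbb E\|\theta_Q-\theta\|^2\le L^2/(2T)$. Hence

$$\mathbb E\|X-M(\theta_Q)\|^2\ge\frac12\mathbb E\|X-M(\theta)\|^2-\frac{L^2}{2\gamma^2T}\ge\frac{S_1}{8\ln T}-\frac{L^2}{\gamma^2T}.$$

This proves (9), with $\theta_1=0$ and $\theta_2=\theta_Q-\theta$.

*Case 2: $S_2\ge S_1$.* Draw $\xi=t'Z$. If $\|\xi\|>L/2$, let $Q$ be the point mass at $0$ and put $\theta_1=0$, $\theta_2=-\xi$. Otherwise put $\theta_2=0$. Lemma 3 gives $\mathbb E\|\theta_2\|^2\le L^2/T$.

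When $\|\xi\|\le L/2$, choose measurably a maximizer $\theta$ in the definition of $S_2$, and write $\theta=\|\theta\|u$ with $\|u\|=1$. Consider two laws on $\{\xi\pm Lu/2\}$, giving the plus sign probability $\frac12$ and $\frac12+\|\theta\|/L$. Their means are $\xi$ and $\xi+\theta$. Choose $Q$ uniformly from these two laws.

The Kullback–Leibler divergence between the two $n$-sample laws is at most $4n\nu^2/L^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound therefore gives conditional risk at least $\|M(\xi+\theta)-M(\xi)\|^2/8$. Averaging over $\xi$ yields

$$\mathbb E\|X-M(\theta_Q)\|^2\ge\frac18\Big(S_2-\frac{\sqrt2\,\nu^2}{\gamma^2T}\Big),$$

which implies (9).

*Comparison of the moduli.* If $\Phi$ is symmetric about $x_*$, then $M-x_*$ is odd. Hence $\mathbb EM(t'Z)=x_*$ for every $t'$, and $\Omega=\Omega_c$.

If $\Phi$ is separable, each coordinate of $M(t'Z)$ is a nondecreasing function of one coordinate of $Z$. The corresponding coordinate of $x_*$ is then a median. A mean and a median differ by at most one standard deviation, so $\|\mathbb EM(t'Z)-x_*\|\le\Omega_c(\nu,t)$ for every $t'\le t$. Minkowski's inequality gives $\Omega\le2\Omega_c$. ∎

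### A.7 PROOF OF PROPOSITION 3.2

**Lemma 4** (Feldman et al., 2018; in this form, Feldman et al., 2020, Corollary 2.14). *Consider two non-expansive noisy iterations with the same start, whose maps differ only at step $i$, by at most $\Delta$ uniformly. Suppose that shifting the $k$-th noise by any vector $a$ costs at most $\lambda\|a\|^2/\sigma_k^2$ in $D_\alpha$. Then the last iterates satisfy $D_\alpha\le\lambda\Delta^2/\sum_{k\ge i}\sigma_k^2$.*

Steps with $\sigma_k=0$ are allowed, since they can be merged into the following map. We use step sizes of the type in Stich (2019) and a telescoping noise schedule as in Bombari et al. (2025).

*Proof of Proposition 3.2.* In this proof, let $\gamma=1-\tau$ and $n_0=\lfloor n/2\rfloor$. Set

$$b_k=\frac{16}\gamma+(k-n_0)_+,\qquad \eta_k=\frac4{\gamma b_k}\le\frac14,\qquad \sigma_k^2=\frac{\alpha C^2}\epsilon(\eta_k^2-\eta_{k+1}^2),$$

for $k\le n$, with $\eta_{n+1}:=0$.

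Lemma 4 applies to both noises with $\lambda=\alpha$. For Laplace noise, use in each coordinate the fact that two-sided $D_\infty\le\epsilon_0$ implies $D_\alpha\le\alpha\epsilon_0^2/2$ (Bun & Steinke, 2016), and sum over coordinates. Since $\Delta=\eta_iC$ and $\sum_{k\ge i}\sigma_k^2=\alpha C^2\eta_i^2/\epsilon$, the output is $(\alpha,\epsilon)$-RDP.

Write $v=u_{k-1}-u_*$ and $q=v-\mathcal T_{d_k}(u_{k-1})+\mathcal T_{d_k}(u_*)$. Non-expansiveness gives $\|q\|^2\le2\langle q,v\rangle$. Contraction of the mean gives $\mathbb E[\langle q,v\rangle\mid v]\ge\gamma\|v\|^2$. The vector $\zeta=u_*-\mathcal T_{d_k}(u_*)$ is centered and independent of $v$, and

$$u_k-u_*=v-\eta_k(q+\zeta)+\sigma_kZ_k.$$

Thus $E_k=\mathbb E\|u_k-u_*\|^2$ obeys

$$\begin{aligned}E_k&\le E_{k-1}-(2\eta_k-4\eta_k^2)\mathbb E\langle q,v\rangle+2\eta_k^2\mu^2+m\sigma_k^2\\&\le(1-\gamma\eta_k)E_{k-1}+2\eta_k^2\mu^2+m\sigma_k^2.\end{aligned}$$

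For $k>n_0$, we have $1-\gamma\eta_k\le(b_{k-1}/b_k)^4$. An error introduced at step $k\ge n_0$ therefore has final weight at most $(\eta_n/\eta_k)^4$. Using $b_n\ge n/2$, the contributions are as follows.

- The initial error contributes at most $e^{-\gamma n_0/4}E_0$.
- Sampling up to step $n_0$ contributes at most $\frac{\mu^2}{2\gamma}\cdot\frac{b_{n_0}}{b_n}\le\frac{16\mu^2}{\gamma^2n}$.
- Later sampling contributes at most $2\mu^2\eta_n^2(n-n_0)\le\frac{64\mu^2}{\gamma^2n}$.

The privacy noise vanishes before step $n_0$, and

$$\eta_n^2+\eta_n^4\sum_{k=n_0}^{n-1}\frac{\eta_k^2-\eta_{k+1}^2}{\eta_k^4}\le\eta_n^2+\eta_n^4\sum_{k=n_0}^{n-1}(\eta_{k+1}^{-2}-\eta_k^{-2})\le2\eta_n^2\le\frac{128}{\gamma^2n^2}.$$

Multiplying by $m\alpha C^2/\epsilon$ gives its contribution. ∎

### A.8 PROOF OF PROPOSITION 4.1

The map $M$ equals $x_*$ on $\partial\Phi(x_*)$, a set that contains $0$. As in proximal denoising (Oymak & Hassibi, 2016), it follows that

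$$\|M(\theta)-x_*\|\le\frac{\operatorname{dist}(\theta,\partial\Phi(x_*))}\gamma\le\frac{\|\theta\|}\gamma. \tag{16}$$

A Chernoff bound gives

$$\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|^2>9p\}\big]=p\Pr[\chi^2_{p+2}>9p]\le p\,2^{(p+2)/2}e^{-9p/4}\le1.$$

Fix $t'\le t$. In (a) and (b), the event $\|t'Z\|>b$ therefore contributes at most $t^2/\gamma^2$ to $\mathbb E\|M(t'Z)-x_*\|^2$. On its complement, the error is $t'H^{-1}Z$ in (a). In (b), its norm is at most $t'\|P_EZ\|/\gamma$ by (16), where $P_E$ projects onto $E$. Both claims follow.

For (c), choose $G\in\partial F(x_*)$ with $-G\in\partial g(x_*)$. The set $G+\partial g(x_*)\subseteq\partial\Phi(x_*)$ is a product of intervals containing $0$. Since $\|G\|\le L$, at most $4L^2/\kappa_1^2$ coordinates have $|G_i|>\kappa_1/2$. Each contributes at most $t^2$ to the expected squared distance in (16).

In every other coordinate, $x_{*,i}=0$ and the interval contains $[-\kappa_1/2,\kappa_1/2]$. Using $\mathbb E(|Z_i|-\lambda)_+^2\le e^{-\lambda^2/2}$ with $\lambda=\sqrt{2\ln p}$, these coordinates contribute at most $t^2$ in total. ∎
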